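\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,indentfirst}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\partitle}[1]{\medbreak\noindent\textbf{#1.}\ \ }
\newcommand{\proof}{\partitle{Proof}}
\newcommand{\remark}{\partitle{Remark}}
\newcommand{\qed}{\hfill$\blacksquare$\medbreak}
\newcommand{\inn}[2]{\langle #1,\,#2\rangle}
\newcommand{\un}[1]{\underline{\smash{#1}}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\IR}{\mathbf{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\begin{center}
{\Large\bf Efficiency Dominance for Reversible Chains:\\[4pt]
A Short Derivation by a Difference of Squares}

\bigskip
(Claude. Autonomous unpublished manuscript)
\end{center}

\begin{quotation}\noindent
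\textbf{Abstract.}\ \ We give a short proof of the eigenvalue criterion
for comparing two irreducible Markov chains on a finite state space,
reversible with respect to the same distribution. The criterion says that
transition matrix $P$ gives no larger an asymptotic variance than $Q$,
for every function, exactly when $Q-P$ has no negative eigenvalue.
Both directions follow from one identity, obtained by telescoping a sum
and factoring a difference of squares. Where earlier proofs use the
monotonicity of operator inversion or a variational principle, we use
only that variances are non-negative. The identity also answers a
question of Neal and Rosenthal: if $z$ is an eigenvector of $Q-P$ with
negative eigenvalue, then $z-Qz$ has strictly smaller asymptotic variance
under $Q$ than under $P$.
\end{quotation}

\section{Introduction}

In Markov chain Monte Carlo (MCMC), the mean of a function $f:S\to\IR$
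under a distribution $\pi$ is approximated by averaging $f$ along a Markov
chain $X_1,X_2,\ldots$ whose transition matrix, $P$, preserves $\pi$.
We take $S$ to be finite. The accuracy of a long run is governed by the
\un{asymptotic variance},
\begin{equation}\label{vdef}
v(f,P)\ :=\ \lim_{N\to\infty}\frac1N\,\Var\big[T_N(f)\big],
\qquad\text{where}\quad T_N(f):=\sum_{i=1}^N f(X_i).
\end{equation}
Given a second transition matrix $Q$ preserving $\pi$, one says that $P$
\un{efficiency-dominates} $Q$ when $v(f,P)\le v(f,Q)$ for every $f$.

For reversible irreducible chains, Peskun \cite{peskun} showed that it
suffices for $P$ to be at least as large as $Q$ off the diagonal, and
Tierney \cite{tierney} extended this to general state spaces.
Mira and Geyer \cite[Theorem~4.2]{mirageyer} showed that positivity of the
operator $Q-P$ is both necessary and sufficient, using the theory of
monotone operator functions \cite{bendat}. Neal and Rosenthal
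\cite[Theorems~7 and~9]{nr} gave an elementary proof for finite $S$, and
stated the result as a test on the eigenvalues of $Q-P$. Salmon and
Rosenthal \cite{salmon} carried their method over to general state spaces.
The shortest earlier route that we know of goes through a variational
formula for $v(f,P)$ \cite{cps,av,sherlock,huangmao}.

In this paper, we show that the criterion needs almost nothing beyond the
calculation that evaluates the limit \eqref{vdef}, provided that this
calculation is done for a covariance rather than a variance.
After some background in Section~\ref{sec-prelim}, we do it in
Section~\ref{sec-cov}, and deduce the criterion (Theorem~\ref{main}) in
Section~\ref{sec-equiv}. In Section~\ref{sec-witness}, we read off the
answer to an open problem from \cite{nr}. In Section~\ref{sec-compare},
we describe what the argument shares with earlier ones, and which of their
steps it removes.

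\section{Preliminaries}\label{sec-prelim}

Let $|S|=n$, let $\pi(x)>0$ for each $x\in S$, and put $D=\diag(\pi)$.
We treat real functions on $S$ as column vectors, and write
\[
\pi(f)=\sum_x f(x)\,\pi(x),\qquad
\inn{f}{g}=\sum_x f(x)\,g(x)\,\pi(x)=f^TDg .
\]
Let $L^2_0(\pi)=\{f:\pi(f)=0\}$. Adding a constant to $f$ does not change
\eqref{vdef}, so efficiency dominance need only be checked on $L^2_0(\pi)$.

A transition matrix $P$ is \un{irreducible} if each state can be reached
from each other state. It is \un{reversible} (always with respect to $\pi$)
if $DP$ is symmetric, that is, if $\inn{f}{Pg}=\inn{Pf}{g}$ for all $f$
and $g$. Taking $f$ constant then gives $\pi(Pg)=\pi(g)$.
We never assume aperiodicity. As in the calculations of \cite{nr}, chains
are started with $X_1\sim\pi$. (Other starts give the same value in
\eqref{vdef}; we recall why at the end of Section~\ref{sec-equiv}.)

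Irreducibility enters only through the following standard fact, that
\un{Poisson's equation} can be solved.

\begin{lemma}\label{poisson}
If $P$ is reversible and irreducible, then the functions in $L^2_0(\pi)$
are exactly those of the form $g-Pg$.
\end{lemma}

\proof
If $Pg=g$ and $g$ attains its maximum at $x$, then it also does so at each
$y$ with $P(x,y)>0$, and hence everywhere. So the kernel of $I-P$ consists
of the constants, and its range has dimension $n-1$. This range lies in
$L^2_0(\pi)$, which has the same dimension.
\qed

\section{Relating Asymptotic Covariance to Poisson's Equation}
\label{sec-cov}

For $u,w\in L^2_0(\pi)$, define the \un{asymptotic covariance} under $P$ by
\[
C_P(u,w)\ :=\ \lim_{N\to\infty}\frac1N\,\E\big[T_N(u)\,T_N(w)\big].
\]
The next formula is known. It is a form of the classical expression for
limiting covariances \cite{kemeny}, and underlies the control variates of
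Dellaportas and Kontoyiannis \cite{dk}.

\begin{proposition}\label{cov}
If $P$ is reversible and irreducible, then for any $u\in L^2_0(\pi)$ and
any $g:S\to\IR$, the limit $C_P(u,\,g-Pg)$ exists, and
\[
C_P(u,\,g-Pg)\ =\ \inn{u}{g+Pg}.
\]
\end{proposition}

\proof
Let $w=g-Pg$. By stationarity and reversibility,
$\E[u(X_i)\,w(X_j)]=\inn{u}{P^{|i-j|}w}$. For fixed $i$, the sums over
$j\ge i$ and over $j<i$ both telescope:
\[
\sum_{j=1}^N P^{|i-j|}w\ =\ (g-P^{N+1-i}g)\,+\,(Pg-P^ig).
\]
Summing over $i$ gives
\[
\E\big[T_N(u)\,T_N(w)\big]\ =\ N\inn{u}{g+Pg}\,-\,2\sum_{k=1}^N\inn{u}{P^kg}.
\]
By Lemma~\ref{poisson}, $u=h-Ph$ for some $h$, so the last sum telescopes
to $\inn{h}{Pg-P^{N+1}g}$. This is bounded in $N$, since
$|P^kg|\le\max|g|$ for all $k$. Now divide by $N$.
\qed

By Lemma~\ref{poisson}, $C_P$ is thus defined for all pairs of functions in
$L^2_0(\pi)$. From its definition, it is symmetric and bilinear, with
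$C_P(f,f)=v(f,P)$.

\section{Equivalent Conditions for Efficiency Dominance}\label{sec-equiv}

We can now compare two chains exactly:

\begin{proposition}\label{identity}
Let $P$ and $Q$ be reversible and irreducible. For any $g:S\to\IR$, put
$f=g-Pg$ and $r=(Q-P)g$. Then
\begin{equation}\label{key}
v(f,Q)-v(f,P)\ =\ 2\inn{g}{(Q-P)g}\,+\,\inn{r}{r}\,+\,v(r,Q).
\end{equation}
\end{proposition}

\proof
Both $f$ and $r$ have mean zero, and $f-r=g-Qg$. Factoring a difference of
squares, and applying Proposition~\ref{cov} to each chain,
\begin{align*}
v(f,Q)-v(r,Q)\ &=\ C_Q(f+r,\,f-r)\ =\ \inn{f+r}{g+Qg},\\
v(f,P)\ &=\ C_P(f,f)\ =\ \inn{f}{g+Pg}.
\end{align*}
The right sides differ by $\inn{f}{r}+\inn{r}{g+Qg}=\inn{r}{2g+r}$,
which gives \eqref{key}.
\qed

The last two terms in \eqref{key} are variances, and so are non-negative.
This gives the full statement of \cite[Theorems~7 and~9]{nr}:

\begin{theorem}\label{main}
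Let $P$ and $Q$ be irreducible (possibly periodic) transition matrices on a
finite state space, both reversible with respect to $\pi$. The following
are equivalent:
\begin{itemize}
\item[(a)] $P$ efficiency-dominates $Q$;
\item[(b)] $\inn{g}{(Q-P)g}\ge0$ for all $g\in L^2_0(\pi)$, or
equivalently for all $g:S\to\IR$;
\item[(c)] every eigenvalue of $Q-P$ is non-negative;
\item[(d)] every eigenvalue of $D(Q-P)$ is non-negative.
\end{itemize}
\end{theorem}

\proof
The two versions of (b) agree because $Q-P$ is self-adjoint and sends
constants to zero.

Suppose (b) holds. Each $f\in L^2_0(\pi)$ has the form $g-Pg$, so
\eqref{key} gives $v(f,Q)\ge v(f,P)$, which is (a).

Suppose (b) fails for some $g$, and let $f=g-Qg$. Then \eqref{key}, with
$P$ and $Q$ exchanged, gives
$v(f,P)-v(f,Q)\ge2\inn{g}{(P-Q)g}>0$, so (a) fails.

Finally, the quadratic form of a self-adjoint matrix becomes
$\sum_i\lambda_ia_i^2$ in an orthonormal basis of eigenvectors, so it is
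non-negative exactly when all the eigenvalues $\lambda_i$ are. The form
in (b) is that of $Q-P$ for $\inn{\cdot}{\cdot}$, and also that of the
symmetric matrix $D(Q-P)$ for the dot product. Hence (b) is equivalent to
each of (c) and (d).
\qed

\remark
The theorem holds for any initial distributions, by the usual martingale
argument \cite{gordin}. If $f=g-Pg$, then $T_N(f)$ differs by a bounded
amount from $M_N=\sum_{i=1}^N[g(X_{i+1})-(Pg)(X_i)]$, whose terms are
uncorrelated with mean zero. So $\Var[M_N]=\E[T_N(w)]$, where
$w=P(g^2)-(Pg)^2$. Writing $w=\pi(w)+h-Ph$ by Lemma~\ref{poisson}, this
equals $N\pi(w)+\E[h(X_1)-h(X_{N+1})]$. The standard deviations of $T_N(f)$
and $M_N$ differ by a bounded amount, so the limit \eqref{vdef} is
$\pi(w)$, however $X_1$ is chosen.

\section{Explicit Failures of Efficiency Dominance}\label{sec-witness}

In the first remark after their Theorem~9, Neal and Rosenthal \cite{nr} ask
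how to turn an eigenvector of $Q-P$ with negative eigenvalue into an
explicit function for which $Q$ is the better chain. The proof above has
already done this:

\begin{corollary}\label{witness}
Let $P$ and $Q$ be reversible and irreducible, and suppose $(Q-P)z=-cz$,
with $c>0$ and $z$ real and non-zero. Then $f=z-Qz$ satisfies
\[
v(f,P)-v(f,Q)\ =\ (2c+c^2)\inn{z}{z}\,+\,c^2\,v(z,P)\ >\ 0 .
\]
\end{corollary}

\proof
Exchange $P$ and $Q$ in Proposition~\ref{identity}, and take $g=z$, so that
$r=cz$.
\qed

Any $g$ violating (b) will serve in place of an eigenvector. For example,
consider these matrices from \cite[Section~6]{nr}, with $\pi$ uniform on
$\{1,2,3\}$:
\[
P=\begin{pmatrix}0.5&0.5&0\\0.5&0.45&0.05\\0&0.05&0.95\end{pmatrix},
\qquad
Q=\begin{pmatrix}0.95&0.05&0\\0.05&0.45&0.5\\0&0.5&0.5\end{pmatrix}.
\]
Since $Q(3,3)<P(3,3)$, we can take $g=[0,0,1]^T$. Then
$f=g-Qg=[0,-\frac12,\frac12]^T$, which after shifting and scaling is the
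function $[2,1,3]^T$ chosen in \cite{nr} on intuitive grounds.
Here also $f=10(g-Pg)$, so Proposition~\ref{cov} gives $v(f,Q)=1/6$ and
$v(f,P)=19/6$. With $P$ and $Q$ exchanged, \eqref{key} reads
$3=0.3+0.135+2.565$.

\section{Comparison with Earlier Proofs}\label{sec-compare}

Write $A=I-P$ and $B=I-Q$, as operators on $L^2_0(\pi)$. The earlier proofs
have two stages. The first establishes a formula equivalent to
$v(f,P)=2\inn{f}{A^{-1}f}-\inn{f}{f}$. In \cite{nr,salmon} this is done by
spectral expansion, with a separate argument for the eigenvalue $-1$,
though it is well known that Poisson's equation can be used instead
(see, e.g., \cite{huangmao}). Lemma~\ref{poisson} and
Proposition~\ref{cov} correspond to this stage alone, since the telescoping
is no harder for two functions than for one.

The second stage shows that $A$ and $B$ are positive definite, and proves
that inversion reverses the order of such operators. For this,
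\cite{mirageyer} appeals to \cite{bendat}, while \cite[Lemmas~22--24]{nr}
conjugates by operator square roots, and \cite[Lemma~4.2]{salmon} gives a
Hilbert space version. The variational route \cite{cps,av,sherlock}
instead proves that
\[
\inn{f}{A^{-1}f}\ =\ \sup_g\,\big[\,2\inn{f}{g}-\inn{g}{Ag}\,\big]
\]
for positive definite $A$. Comparing suprema then shows that (b) implies
(a), and the converse follows by applying the formula again with $A^{-1}$
and $B^{-1}$ in place of $A$ and $B$.

Here, the whole second stage is replaced by the subtraction in
Proposition~\ref{identity}. We need no inverse operators, square roots, or
suprema, and we never have to show that $I-P$ is positive. Eigenvectors
appear only in restating (b) as (c) and (d).

The underlying algebra is not new. In operator terms, \eqref{key} is the
second-order resolvent identity
\[
B^{-1}-A^{-1}\ =\ A^{-1}(A-B)A^{-1}+A^{-1}(A-B)B^{-1}(A-B)A^{-1},
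\]
which expresses the same completion of a square as the variational formula.
Dropping the last two terms of \eqref{key} leaves, in essence, a bound that
Andrieu and Vihola \cite[Section~4]{av} derive from that formula. The
simplification comes from recognising those two terms as variances of the
function $r$. The identity can then be read directly from the partial sums
of the chain, and the sign of its remainder needs no proof.

\begin{thebibliography}{99}

\bibitem{av} C.~Andrieu and M.~Vihola (2016), Establishing some order
amongst exact approximations of MCMCs. \emph{Ann.\ Appl.\ Probab.}
\textbf{26}, 2661--2696. arXiv:1404.6909.

\bibitem{bendat} J.~Bendat and S.~Sherman (1955), Monotone and convex
operator functions. \emph{Trans.\ Amer.\ Math.\ Soc.} \textbf{79}, 58--71.

\bibitem{cps} S.~Caracciolo, A.~Pelissetto, and A.~D.~Sokal (1990),
Nonlocal Monte Carlo algorithm for self-avoiding walks with fixed
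endpoints. \emph{J.\ Stat.\ Phys.} \textbf{60}, 1--53.

\bibitem{dk} P.~Dellaportas and I.~Kontoyiannis (2012), Control variates
for estimation based on reversible Markov chain Monte Carlo samplers.
\emph{J.\ Roy.\ Statist.\ Soc.\ B} \textbf{74}, 133--161.

\bibitem{gordin} M.~I.~Gordin and B.~A.~Lif\v{s}ic (1978), The central
limit theorem for stationary Markov processes. \emph{Soviet Math.\ Dokl.}
\textbf{19}, 392--394.

\bibitem{huangmao} L.-J.~Huang and Y.-H.~Mao (2020), Variational formulas
of asymptotic variance for general discrete-time Markov chains.
arXiv:2012.13895.

\bibitem{kemeny} J.~G.~Kemeny and J.~L.~Snell (1960), \emph{Finite Markov
Chains}. Van Nostrand.

\bibitem{mirageyer} A.~Mira and C.~J.~Geyer (1999), Ordering Monte Carlo
Markov chains. Technical Report 632, School of Statistics, University of
Minnesota.

\bibitem{nr} R.~M.~Neal and J.~S.~Rosenthal (2025), Efficiency of
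reversible MCMC methods: elementary derivations and applications to
composite methods. \emph{J.\ Appl.\ Probab.} \textbf{62}, 188--208.
Numbering as in arXiv:2305.18268, revision of March 2024.

\bibitem{peskun} P.~H.~Peskun (1973), Optimum Monte-Carlo sampling using
Markov chains. \emph{Biometrika} \textbf{60}, 607--612.

\bibitem{salmon} G.~T.~Salmon and J.~S.~Rosenthal (2026), Comparing the
efficiency of general state space reversible MCMC algorithms.
\emph{Adv.\ Appl.\ Probab.} \textbf{58}, 1063--1093. Numbering as in
arXiv:2408.04155, version of August 2024.

\bibitem{sherlock} C.~Sherlock (2018), Reversible Markov chains:
variational representations and ordering. arXiv:1809.01903.

\bibitem{tierney} L.~Tierney (1998), A note on Metropolis--Hastings kernels
for general state spaces. \emph{Ann.\ Appl.\ Probab.} \textbf{8}, 1--9.

\end{thebibliography}

\end{document}
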